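# Spectral Learning of Latent-Variable PCFGs: A Short Proof of the Sample Complexity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the sample complexity theorem of Cohen, Stratos, Collins, Foster and Ungar (2014) for spectral learning of latent-variable PCFGs. There are two main steps. A single matrix identity shows that the estimated rule weights, written in a suitable basis, are close to the true rule probabilities. These errors then accumulate along a leftmost derivation exactly as they do in a Markov chain. The resulting bound is stronger than the original: it does not involve the smallest rule probability, and it depends less heavily on the singular values. We also correct the sampling procedure that accompanies the original theorem.

**Keywords:** latent-variable PCFGs, spectral learning, sample complexity

## 1. Introduction

A latent-variable PCFG (L-PCFG) attaches a hidden state to every node of a parse tree. Cohen et al. (2014) showed how to learn such a grammar from trees whose hidden states have been erased, using singular value decompositions and empirical averages. Their main result, Theorem 8, bounds the number of examples needed to achieve $\ell_1$ error $\epsilon$ on the trees of a given size.

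Their proof is long, chiefly because it follows the inside algorithm. The errors of two subtrees are multiplied at each node, and they must be summed over all ways of dividing a tree between two children. This is handled by a recurrence for relative errors, which brings in the smallest binary rule probability $\gamma$.

In this paper we analyze the same estimator by a more direct route. Two observations do the work:

- *Derivations form a Markov chain.* A leftmost derivation applies one rule at a time, so the tree distribution is obtained by iterating one linear operator. If every rule distribution is perturbed by at most $\eta$ in $\ell_1$ norm, so is this operator (Section A.1). This replaces Lemmas 12–14 of Cohen et al. (2014), together with their recurrence, and $\gamma$ never appears.

- *One identity gives all the rule errors.* Once the rules for a non-terminal are stacked in a single matrix, the estimation error has an exact two-term formula, which is the same for binary and lexical rules (Section A.2). This replaces their Lemmas 15–18, and needs no perturbation theorem for inverses or singular subspaces.

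Theorem 1 is the bound that results, and Corollary 2 recovers the original theorem from it. Beyond elementary linear algebra and probability, we use only the inequalities of Weyl and McDiarmid.

The original statement needs two qualifications, both implicit in its proof. First, the examples must satisfy the independence properties which that proof invokes. The suggested procedure of marking one uniformly chosen node per tree does not give these properties, and the theorem is false for it (Appendix B). Second, $\epsilon$ cannot be arbitrarily large. We cover the whole range that the original proof covers (Remark 3).

## 2. Related Work

The closest work is that of Cohen et al. (2014), whose proof is the only earlier one we know of for this theorem. The estimator is theirs, as are the moment identities and the change of basis, which we rederive in stacked form.

Their analysis builds on that of Hsu et al. (2009) for hidden Markov models, and so does ours. From Hsu et al. we take the idea of measuring errors in $\ell_1$ norm in the basis of hidden states and accumulating them one step at a time. Our Lemma 6 is a cruder form of their Lemma 9, with a direct proof. Our Lemma 8 is a standard concentration bound; see their Proposition 19 and Lemma 20 of Cohen et al. (2014). Step-by-step comparison of two Markov chains is also familiar from the simulation lemma of Kearns and Singh (2002). The view of a PCFG as a sequential process is classical; see for example Abney et al. (1999). Our contribution is to use this view to reduce the analysis on trees of varying shape to the analysis on a chain.

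Foster et al. (2012) give an elementary argument for hidden Markov models, based on entrywise relative errors, and the conference paper of Cohen et al. (2012) has a bound of that type for L-PCFGs. These bounds take the projection matrices as given and depend on the smallest entry of certain moment arrays, so they do not imply the theorem considered here.

## 3. Notation

Let $[n]=\{1,\dots,n\}$. We write $e_h$ for a standard basis vector, $[\![\cdot]\!]$ for an indicator, and $\otimes$ for the Kronecker product. For a matrix $A$, the spectral norm is $\|A\|$ and the Frobenius norm is $\|A\|_F\ge\|A\|$. The $i$th largest singular value is $\sigma_i(A)$, taken to be zero if $i$ exceeds a dimension of $A$.

We use two textbook results.

- *Weyl's inequality* (Stewart and Sun, 1990). For matrices of the same shape, $|\sigma_i(A)-\sigma_i(A')|\le\|A-A'\|$.
- *McDiarmid's inequality* (McDiarmid, 1989). Let $g$ be a function of $k$ independent variables that changes by at most $c$ when any one of them is changed. Then $\mathbf P(g>\mathbf Eg+s)\le\exp(-2s^2/(kc^2))$ for $s>0$.

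## 4. L-PCFGs

This section defines the model, and then the training examples.

### 4.1 Grammars and Weights

There are $m$ hidden states, $n$ words, and a finite set $\mathcal N$ of non-terminals, partitioned into in-terminals $\mathcal I$ and pre-terminals $\mathcal P$. Rules have the form $a(h)\to b(j)\,c(k)$ for $a\in\mathcal I$, and $a(h)\to x$ for $a\in\mathcal P$. The right-hand sides available to $a$ are therefore indexed by

$$\mathcal S_a=(\mathcal N\times[m])^2\quad(a\in\mathcal I),\qquad \mathcal S_a=[n]\quad(a\in\mathcal P).$$

We collect the rule probabilities in matrices $\Theta^a\in\mathbb R^{\mathcal S_a\times m}$, where column $h$ is the distribution of the right-hand side of $a(h)$. For $a\in\mathcal I$, entry $h$ of $\pi^a\in\mathbb R^m$ is the probability that the root is $a(h)$. The grammar is assumed to define a distribution on finite trees.

A *full tree* includes its hidden states, and erasing them gives a *skeletal tree*. The weight of a full tree is its root entry in $\pi$ times the product of the entries of $\Theta$ for its rules. The weight $p(t)$ of a skeletal tree is the total weight of the full trees with skeleton $t$. Let $\mathcal T(a,N)$ be the set of skeletal trees with root $a$ and $N$ binary rules. Such a tree has $2N+1$ rules in all.

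Equivalently, $p(t)=f(t)\pi^a$ for a tree with root $a$, where the row vector $f(t)$ is given by the inside recursion

$$f(a\to x)=e_x^\top\Theta^a,\qquad f(t)=\big(f(t_2)\otimes f(t_3)\big)\,\Theta^a_{bc}.\tag{1}$$

Here $t_2,t_3$ are the two subtrees of $t$, their roots are $b,c$, and $\Theta^a_{bc}$ is the corresponding $m^2\times m$ block of $\Theta^a$. Both descriptions of the weights make sense, and agree, for arbitrary real parameters.

### 4.2 Training Examples

An example is a random full tree with one marked node. Let $A_1$ and $H_1$ be the label and hidden state of that node. Let $T_1$ be the skeletal subtree rooted there, and $O$ the skeletal outside tree that remains when this subtree is cut off. If the node has two children, their labels are $A_2,A_3$ and their skeletal subtrees are $T_2,T_3$. The indicator $B$ that the marked node is the root is a function of $O$. The learner does not see hidden states.

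Throughout, the events $A_1=a$ and $B=1$ have positive probability, and the following holds.

**Condition 1** *Given $O$, $A_1=a$ and $H_1=h$, the full subtree at the marked node is distributed as a derivation from $a(h)$. In addition, $\mathbf P(A_1=a,H_1=h\mid B=1)=\pi^a_h$.*

These are the properties invoked in Sections A.2–A.5 of Cohen et al. (2014). Appendix B gives two sampling schemes that satisfy them.

We are given feature maps $\phi(t)\in\mathbb R^d$ and $\psi(o)\in\mathbb R^{d'}$, of Euclidean norm at most 1. Let column $h$ of $I^a\in\mathbb R^{d\times m}$ be the mean of $\phi$ over derivations from $a(h)$. Set

$$\Omega^a=\mathbf E[\phi(T_1)\psi(O)^\top\mid A_1=a],\qquad \sigma=\min_a\sigma_m(\Omega^a),\qquad \xi=\min_a\sigma_m(I^a),$$

and assume $\sigma>0$. Condition 1 gives

$$\Omega^a=I^aW^a,\qquad\text{where } W^a=\mathbf E[e_{H_1}\psi(O)^\top\mid A_1=a].\tag{2}$$

Since $\|W^a\|\le1$ and the columns of $I^a$ have norm at most 1, we have $\sigma\le\xi\le1$. We also have $m\le n$, because for a pre-terminal the $m$ independent columns of $I^a$ lie in the span of $n$ feature vectors.

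## 5. The Estimator and Its Sample Complexity

We first restate the algorithm in Figures 7 and 8 of Cohen et al. (2014), and then give the guarantees. As in their analysis, there are two independent samples of i.i.d. examples.

### 5.1 The Algorithm

Let $M_a$ be the number of examples in the first sample with $A_1=a$, and let $\hat\Omega^a$ be the average of $\phi(T_1)\psi(O)^\top$ over them. Let $U^a$ and $V^a$ hold the top $m$ left and right singular vectors of $\hat\Omega^a$, and put $\hat\Sigma^a=(U^a)^\top\hat\Omega^aV^a$.

For an example in the second sample, put $Y_i=(U^{A_i})^\top\phi(T_i)$ and $Z=(V^{A_1})^\top\psi(O)$. Define $X\in\mathbb R^{\mathcal S_{A_1}}$ according to the rule at the marked node:

- For a rule $a\to x$, let $X=e_x$.
- For a rule $a\to b\ c$, let $X$ equal $Y_2\otimes Y_3$ in block $(b,c)$ and zero elsewhere.

The vectors $X$, $Y_i$ and $Z$ all have Euclidean norm at most 1.

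Let $\hat D^a$ be the average of $XZ^\top$ over the $N_a$ examples in the second sample with $A_1=a$. Let $\hat c^1_a$ be the average of $[\![A_1=a]\!]Y_1$ over the $R$ examples in that sample with $B=1$. The estimate $\hat p(t)$ is the weight of $t$ when $\Theta^a$ is replaced by $\hat D^a(\hat\Sigma^a)^{-1}$ and $\pi^a$ by $\hat c^1_a$. In the original notation, the blocks of $\hat D^a(\hat\Sigma^a)^{-1}$ for $a\in\mathcal I$ are the tensors $\hat C^{a\to b\,c}$, and its rows for $a\in\mathcal P$ are the vectors $\hat c^\infty_{a\to x}$.

### 5.2 The Guarantees

The counts $M_a$, $N_a$ and $R$ are random. Each statement below therefore bounds the probability that the counts are large enough and yet the conclusion fails.

**Theorem 1** *Let $0<\epsilon\le1$, $0<\delta<1$, and let $N\ge1$ be an integer. Put $L=\log\frac{2|\mathcal N|+1}{\delta}$ and $C_0=2^{16}$. With probability at least $1-\delta/2$, if*

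$$\forall a\in\mathcal I,\ N_a\ge\frac{C_0LN^2|\mathcal N|^2m^2}{\epsilon^2\xi^4\sigma^2},\qquad \forall a\in\mathcal P,\ N_a\ge\frac{C_0LN^2n}{\epsilon^2\sigma^2},$$

$$\forall a\in\mathcal N,\ M_a\ge\frac{C_0LN^2m}{\epsilon^2\xi^2\sigma^2},\qquad R\ge\frac{C_0Lm}{\epsilon^2\xi^2},$$

*then every $\hat\Sigma^a$ is invertible, and for all $a\in\mathcal I$,*

$$\sum_{k=1}^N\ \sum_{t\in\mathcal T(a,k)}|\hat p(t)-p(t)|\le\epsilon .$$

**Corollary 2 (Theorem 8 of Cohen et al., 2014)** *There are absolute constants $C_1,\dots,C_5$ with the following property. Let both samples have size $M$, let $\gamma>0$ be the smallest entry of the matrices $\Theta^a$ for $a\in\mathcal I$, and let $0<\epsilon\le m$. Take $\delta,N,L$ as above. With probability at least $1-\delta$, if*

$$\forall a\in\mathcal I,\ N_a\ge\frac{C_1LN^2m^2}{\gamma^2\epsilon^2\xi^4\sigma^4},\qquad \forall a\in\mathcal P,\ N_a\ge\frac{C_2LN^2m^2n}{\epsilon^2\sigma^4},$$

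$$\forall a\in\mathcal I,\ M_a\ge\frac{C_3LN^2m^2}{\gamma^2\epsilon^2\xi^4\sigma^2},\qquad \forall a\in\mathcal P,\ M_a\ge\frac{C_4LN^2m^2}{\epsilon^2\sigma^2},\qquad R\ge\frac{C_5LN^2m^3}{\epsilon^2\sigma^2},$$

*then for all $a\in\mathcal N$,*

$$\sum_{t\in\mathcal T(a,N)}|\hat p(t)-p(t)|\le\frac{\epsilon}{m}\le\epsilon .$$

Both results are proved in Appendix A.

**Remark 3** The original theorem is printed for every $\epsilon>0$, but the last inequality of its proof requires $\epsilon\le m$. Some restriction is necessary. For very large $\epsilon$ the thresholds permit $M_a=1$, and then $\hat\Sigma^a$ is singular if $m\ge2$. The case of interest is $\epsilon<1$, since the estimate $\hat p=0$ has error at most 1.

**Remark 4** Sections B.3 and B.4 of Cohen et al. (2014) exchange the meanings of $M_a$ and $N_a$, and B.4 moves the factor $n$ to a different threshold. The thresholds used there imply those of Theorem 1 term by term, up to constants. Our proof of Corollary 2 also works under either naming of the two counts.

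## 6. Discussion

Theorem 1 allows rules of probability zero. This matters for grammars read from a treebank, where most triples of non-terminals never form a rule, so that $\gamma=0$. Even when $\gamma>0$, we have $|\mathcal N|^2m^2\le1/\gamma$, so the factor that replaces $1/\gamma^2$ is at most its square root.

The proof also bounds the error summed over all root labels. One starts the chain in Lemma 5 from the whole root distribution. By the Cauchy–Schwarz inequality, this multiplies the threshold for $R$ by $|\mathcal I|$ and leaves the other thresholds unchanged.

## Appendix A. Proofs of Theorem 1 and Corollary 2

Section A.1 bounds the error on trees by the error on rules. Section A.2 bounds the error on rules by the error in the empirical averages, and Section A.3 bounds the latter. Sections A.4 and A.5 combine these steps.

### A.1 Errors Along a Derivation

**Lemma 5** *Let $q(t)$ be the weight of $t$ under real parameters $\hat\Theta,\hat\pi$, and fix $a\in\mathcal I$. Suppose that every column of every $\hat\Theta^b-\Theta^b$ has $\ell_1$ norm at most $\eta$, and that $\|\hat\pi^a-\pi^a\|_1\le\kappa$. Then*

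$$\sum_{k=1}^N\sum_{t\in\mathcal T(a,k)}|q(t)-p(t)|\le(1+\kappa)(1+\eta)^{2N+1}-1 .$$

*Proof:* Consider finitely supported vectors indexed by partial trees, meaning trees with hidden states in which some leaves $b(h)$ may be still unexpanded. Define a linear operator $K$ as follows. It fixes each finished tree. It sends any other tree to the combination of all one-rule expansions of its leftmost unexpanded leaf $b(h)$, with coefficients $\Theta^be_h$. Define $\hat K$ in the same way from $\hat\Theta$.

The columns of $K$ are probability vectors, and those of $\hat K-K$ have $\ell_1$ norm at most $\eta$. Regard $\pi^a$ and $\hat\pi^a$ as vectors on the one-node trees $a(h)$, and put $\mu_i=K^i\pi^a$ and $\hat\mu_i=\hat K^i\hat\pi^a$. Then $\|\mu_i\|_1\le1$, so

$$\|\hat\mu_{i+1}-\mu_{i+1}\|_1\le\|\hat K(\hat\mu_i-\mu_i)\|_1+\|(\hat K-K)\mu_i\|_1\le(1+\eta)\|\hat\mu_i-\mu_i\|_1+\eta .$$

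By induction, $1+\|\hat\mu_i-\mu_i\|_1\le(1+\kappa)(1+\eta)^i$.

A full tree with root label $a$ and at most $N$ binary rules has exactly one leftmost derivation, of length at most $2N+1$. Its coordinates in $\mu_{2N+1}$ and $\hat\mu_{2N+1}$ are therefore its weights under the two sets of parameters. Summing over hidden states cannot increase the $\ell_1$ distance. ■

### A.2 Errors in the Rule Weights

In this section the first sample is fixed. Define $G^a=(U^a)^\top I^a$, and define the population quantities

$$\Sigma^a=(U^a)^\top\Omega^aV^a,\qquad D^a=\mathbf E[XZ^\top\mid A_1=a],\qquad c^1_a=\mathbf E\big[[\![A_1=a]\!]Y_1\mid B=1\big].$$

**Lemma 6** *If $\|\hat\Omega^a-\Omega^a\|\le\sigma/4$, then $\sigma_m(\hat\Sigma^a)\ge3\sigma/4$ and $\sigma_m(G^a)\ge\xi/2$.*

*Proof:* We omit the superscript $a$. By Eq. 2 and $\sigma>0$, the matrices $\Omega$ and $I$ have rank $m$ and the same range. Weyl's inequality gives $\sigma_m(\hat\Sigma)=\sigma_m(\hat\Omega)\ge3\sigma/4$ and $\sigma_{m+1}(\hat\Omega)\le\sigma/4$.

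Let $P$ be the orthogonal projection onto the complement of the range of $U$. Then

$$\|P\Omega\|\le\|P\hat\Omega\|+\sigma/4=\sigma_{m+1}(\hat\Omega)+\sigma/4\le\sigma/2 .$$

Any vector $x=Iy$ can be written as $\Omega z$ with $\|z\|_2\le\|x\|_2/\sigma$, so $\|Px\|_2\le\|x\|_2/2$. Hence $\|Gy\|_2=\|x-Px\|_2\ge\|x\|_2/2\ge\xi\|y\|_2/2$. ■

Put $\lambda_0=2\sqrt m/\xi$. Put $\lambda_a=4|\mathcal N|m/\xi^2$ for $a\in\mathcal I$, and $\lambda_a=\sqrt n$ for $a\in\mathcal P$.

**Lemma 7** *Suppose that $\|\hat\Omega^a-\Omega^a\|\le\sigma/4$ for all $a$. Then $\hat p$ is the weight function of real parameters $\hat\Theta,\hat\pi$ that satisfy, for all $a$ and $h$,*

$$\|(\hat\Theta^a-\Theta^a)e_h\|_1\le\frac4{3\sigma}\Big(\lambda_a\|\hat D^a-D^a\|+\lambda_0\|\hat\Omega^a-\Omega^a\|\Big),$$

*and $\|\hat\pi^a-\pi^a\|_1\le\lambda_0\|\hat c^1_a-c^1_a\|_2$ for $a\in\mathcal I$.*

*Proof:* For $a\in\mathcal I$, let $Q^a$ be block diagonal with $G^b\otimes G^c$ as block $(b,c)$. For $a\in\mathcal P$, let $Q^a$ be the $n\times n$ identity matrix. By Lemma 6 and the Cauchy–Schwarz inequality, all vectors $v$ satisfy

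$$\|(G^a)^{-1}v\|_1\le\lambda_0\|v\|_2,\qquad\|(Q^a)^{-1}v\|_1\le\lambda_a\|v\|_2.\tag{3}$$

Define

$$\hat\Theta^a=(Q^a)^{-1}\hat D^a(\hat\Sigma^a)^{-1}G^a,\qquad\hat\pi^a=(G^a)^{-1}\hat c^1_a .$$

If $\hat f(t)$ is the algorithm's inside vector for a tree with root $a$, then the inside vector under $\hat\Theta$ is $\hat f(t)G^a$. This follows by induction from Eq. 1, because the factor $G^b\otimes G^c$ from the two subtrees cancels against $(Q^a)^{-1}$. The weight of $t$ is thus $\hat f(t)G^a\hat\pi^a=\hat p(t)$.

Next we compute the population quantities. By Condition 1, given $O$ and the full rule $a(h)\to b(j)\,c(k)$ at the marked node, $Y_2$ and $Y_3$ are independent with means $G^be_j$ and $G^ce_k$. So

$$\mathbf E[X\mid O,A_1=a,H_1=h]=Q^a\Theta^ae_h,$$

and this formula is immediate for pre-terminals as well. Likewise $\mathbf E[Y_1\mid O,A_1=a,H_1=h]=G^ae_h$. Averaging, and using Eq. 2, gives

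$$D^a=Q^a\Theta^aW^aV^a,\qquad\Sigma^a=G^aW^aV^a,\qquad c^1_a=G^a\pi^a .$$

The third equation and Eq. 3 give the bound on $\hat\pi^a-\pi^a$. Omitting superscripts, the first two give $Q^{-1}D=\Theta G^{-1}\Sigma$, and therefore

$$\hat\Theta-\Theta=\Big[Q^{-1}(\hat D-D)-\Theta G^{-1}(\hat\Sigma-\Sigma)\Big]\,\hat\Sigma^{-1}G.\tag{4}$$

Apply both sides to $e_h$. Since $\|Ge_h\|_2\le1$, Lemma 6 gives $\|\hat\Sigma^{-1}Ge_h\|_2\le4/(3\sigma)$. The columns of $\Theta$ are probability vectors, so $\Theta$ does not increase $\ell_1$ norms. Finally, $\|\hat\Sigma-\Sigma\|\le\|\hat\Omega-\Omega\|$. The claim now follows from Eq. 3. ■

### A.3 Errors in the Averages

**Lemma 8** *Let $g$ be the Euclidean distance between the average of $k$ i.i.d. vectors of norm at most 1 and their mean. For $L\ge1$, we have $\mathbf P(g>3\sqrt{L/k})\le e^{-2L}$.*

*Proof:* By independence, $(\mathbf Eg)^2\le\mathbf E[g^2]\le1/k$. Changing one vector changes $g$ by at most $2/k$. Apply McDiarmid's inequality with $s=2\sqrt{L/k}$. ■

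### A.4 Proof of Theorem 1

Consider the following $2|\mathcal N|+1$ inequalities, each regarded as true if its count is zero:

$$\|\hat\Omega^a-\Omega^a\|_F\le3\sqrt{\frac L{M_a}},\qquad\|\hat D^a-D^a\|_F\le3\sqrt{\frac L{N_a}},\qquad\Big(\sum_{a\in\mathcal I}\|\hat c^1_a-c^1_a\|_2^2\Big)^{1/2}\le3\sqrt{\frac LR}.$$

(If $M_a=0$, take any $U^a,V^a$ with orthonormal columns.) For each inequality separately, condition on which examples enter its average. For the second and third kinds, condition also on the first sample. The terms being averaged are then i.i.d. of norm at most 1, and $L\ge\log3>1$, so Lemma 8 applies. The probability that any of the inequalities fails is at most $(2|\mathcal N|+1)e^{-2L}\le\delta/2$.

Suppose that they all hold, and that the counts meet the thresholds. Since $\sqrt{C_0}=256$,

$$\lambda_0\|\hat\Omega^a-\Omega^a\|\le\frac{3\epsilon\sigma}{64N},\qquad\lambda_a\|\hat D^a-D^a\|\le\frac{3\epsilon\sigma}{64N},\qquad\lambda_0\|\hat c^1_a-c^1_a\|_2\le\frac{3\epsilon}{64}.$$

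As $\lambda_0\ge2$, the hypothesis of Lemma 7 is met. That lemma lets us apply Lemma 5 with $q=\hat p$, $\eta=\epsilon/(8N)$ and $\kappa=\epsilon/8$. The total error is at most

$$e^{\kappa+3N\eta}-1=e^{\epsilon/2}-1\le\epsilon .\qquad■$$

### A.5 Proof of Corollary 2

For $a\in\mathcal P$ the sum is empty. Take $C_1=\dots=C_5=5C_0$, and apply Theorem 1 with accuracy $\epsilon/m$. Let $k_a\ge L$ be the larger of the two thresholds that it then places on $M_a$ and $N_a$.

A binary rule distribution has $|\mathcal N|^2m^2$ entries, so $|\mathcal N|^2m^2\le1/\gamma$. Together with $\sigma\le\xi\le1$ and $m\le n$, this shows that the hypotheses of the corollary give the required bound on $R$, and give $N_a\ge5k_a$ for every $a$.

It remains to ensure that $M_a\ge k_a$. The two counts are independent binomials with the same parameters $M$ and $\rho=\mathbf P(A_1=a)$, so

$$\mathbf E\big[(3/2)^{N_a}(1/2)^{M_a}\big]=(1+\rho/2)^M(1-\rho/2)^M\le1 .$$

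Markov's inequality gives $\mathbf P(N_a\ge5k_a,\ M_a<k_a)\le(64/243)^{k_a}\le e^{-L}$. Summing over $a$ adds at most $\delta/2$ to the failure probability. ■

## Appendix B. Sampling the Examples

This appendix explains the role of Condition 1. It is not used in the proofs above.

### B.1 Two Valid Schemes

Call the left-right path from the root to a node its *address*. Suppose that the probability of a marked full tree is the weight of the tree times a positive function of the marked address. The address is determined by $O$, and the weight is a product of an outside factor and an inside factor. This gives the first part of Condition 1. Given $B=1$ the address is fixed, so the tree has its original distribution, which gives the second part.

Two natural schemes have this form:

- Draw a tree and, independently, an address from a fixed distribution of full support. Redraw both until the address is a node of the tree.
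- If the expected tree size is finite, give each marked tree probability proportional to the weight of the tree. This is the limiting distribution of a node chosen uniformly from all the nodes of a large treebank.

### B.2 A Counterexample for One Uniform Node per Tree

Section 7.1 of Cohen et al. (2014) instead draws a tree and marks one of its nodes uniformly. This divides the weight by the size of the tree, which depends on the inside tree as well as on $O$. The estimator can then be inconsistent.

Take $m=n=1$, $\mathcal I=\{S\}$, $\mathcal P=\{A\}$ and $\phi=\psi=1$, so that $\sigma=\xi=1$. Give each of $S\to SS$, $S\to SA$ and $S\to AS$ a small probability $\gamma$, and give $S\to AA$ probability $1-3\gamma$. Let $t$ be the tree with one binary rule. Then $p(t)=1-3\gamma$, while $\hat p(t)$ is the relative frequency of $S\to AA$ among the examples labeled $S$.

The marked node has label $S$ with probability $1/3+O(\gamma)$. Three trees contain exactly one binary rule other than $S\to AA$. They have 5, 5 and 7 nodes, and each has probability $\gamma+O(\gamma^2)$. Trees with more such rules have total probability $O(\gamma^2)$. As the sample grows, all the counts tend to infinity, and almost surely

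$$\hat p(t)\to1-3\Big(\frac15+\frac15+\frac17\Big)\gamma+O(\gamma^2)=1-\frac{57}{35}\gamma+O(\gamma^2).$$

For small $\gamma>0$ this limit differs from $p(t)$.
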